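# A One-Step Proof of the Regret Bounds for Private Distributed Online Learning Over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the $O(\log T)$ and $O(\sqrt T)$ expected regret bounds stated by Zhu, Xu, Guan and Wu for a private distributed subgradient method with weight balancing. We derive both from one inequality about a single round, without tracking the network average, products of mixing matrices, or the consensus error. The bounds cannot be proved in their printed generality, because the method has linear regret on a three-agent network. We prove them for the unchanged algorithm when the graphs eventually share a balancing vector, a condition that is necessary for the mixing lemma of the original proof. The same inequality proves them for a push-sum variant on every strongly connected graph sequence. We also correct the range of learning rates, the noise hypothesis and the privacy guarantee.**

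***Index Terms*—Distributed online optimization, differential privacy, expected regret, weight balancing, potential functions.**

## I. Introduction

In distributed online optimization, agents make repeated decisions while each sees only its own part of a changing convex cost. They learn about the other parts from their neighbors, and each is judged by its regret against the best fixed decision for the whole network. Messages can reveal the costs, so it is natural to perturb them in the manner of differential privacy [2], [3].

Directed links make averaging harder. For a fixed directed graph, Makhdoumi and Ozdaglar [4] let the agents learn weights that balance inflow and outflow. Zhu, Xu, Guan and Wu [1] combined this rule with Laplace noise. Their main results, Theorems 2 and 3 of [1], assert logarithmic and square-root regret on arbitrary sequences of strongly connected graphs.

The usual proof of such bounds has three stages. One shows that products of mixing matrices converge geometrically, unrolls the iteration to compare each agent with the network average, and inserts the resulting double sums into the analysis of online gradient descent [5], [6]. This is the route of [1] and [4]. The shortest version we know is in the monograph of Yuan, Proutiere and Shi [7, Sec. 2.3.3 and Ch. 3]. It uses the potential $\sum_i\|\mathbf x_i-\mathbf x^\star\|^2$ and the fact that averaging does not increase it.

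We keep the amount by which averaging *decreases* this potential. With learning rate $\alpha$, a disagreement of size $\delta$ costs $O(\delta)$ in regret, while the decrease returns a multiple of $\delta^2/\alpha$. The net cost is $O(\alpha)$ for every $\delta$, so $\delta$ never has to be estimated.

The identity for the decrease, and its use together with connectivity, come from consensus theory [8]–[10]. Lin and Liu [11] use push-sum masses as the weights of a Lyapunov function. Related ideas are the penalty interpretation of decentralized gradient descent [12] and Alghunaim's one-step analysis of gradient tracking [13], which retains coupled recursions for the average and the disagreement.

Our contributions are the following.

- We prove both regret bounds from one elementary inequality, Lemma 1. The only convergence argument left concerns the deterministic scalar weights, and it is unnecessary when they start balanced.
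- We show that Theorem 3 of [1] is false as printed and that the hypotheses of its Theorem 2 are contradictory. Our corrected statements keep the algorithm, both rates, and the order $1/\varepsilon^2$ in the privacy level.
- We recover the full class of networks in [1] by replacing weight balancing with push-sum.

Sections II and III give notation and background. Section IV describes the algorithms, Section V states the results, Section VI proves them, and Section VII concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. An array $x$ has rows $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, and $\|x\|_{\rm rms}^2=\mathbb E\sum_i\|\mathbf x_i\|^2$. By Jensen's inequality, a doubly stochastic matrix has norm at most one.

*Convex Functions:* The symbol $\nabla f$ denotes a fixed measurable choice of subgradient. For $p\ge0$, we call $f$ *$p$-convex* if, for all $\mathbf x,\mathbf y$,
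$$f(\mathbf y)\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac p2\|\mathbf y-\mathbf x\|^2. \tag{1}$$
Adding (1) to the same inequality with the points exchanged gives $p\|\mathbf x-\mathbf y\|\le\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|$.

*Graph Theory:* In round $t$, the $n\ge2$ agents communicate over a directed graph $\mathcal G(t)$ without loops. Agent $i$ has out-degree $d_i(t)$ and in-neighbors $\mathcal N_i^{\rm in}(t)$, and $\mathcal N_i(t)=\mathcal N_i^{\rm in}(t)\cup\{i\}$. A nonnegative matrix $A$ is *$a$-connected*, for $a>0$, if there is a strongly connected graph on the agents such that $A_{ik}\ge a$ whenever $k=i$ or $k\to i$ is an edge.

Suppose the graphs are strongly connected and nonnegative vectors $v(\tau)$, $\tau\ge t$, satisfy $v_i(\tau+1)\ge c\,v_k(\tau)$ for $k\in\mathcal N_i(\tau)$. Then
$$\min_i v_i(t+n-1)\ge c^{\,n-1}\max_k v_k(t), \tag{2}$$
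because the set reached from any agent grows in each round until it contains everyone.

## III. Backgrounds: Regret and Privacy

### A. Distributed Online Optimization

Agent $i$ chooses $\mathbf x_i(t)\in\mathbb R^d$ and then gains access to a convex cost $f_i^t$. Put $f^t=\sum_i f_i^t$, and let $\mathbf x^\star$ be a minimizer of $\sum_{t\le T}f^t$, assumed to exist. The expected regret of agent $j$ is
$$\overline{\mathcal R}_j(T)=\sum_{t=1}^T\mathbb E\big[f^t(\mathbf x_j(t))-f^t(\mathbf x^\star)\big]. \tag{3}$$
The costs, graphs and initial points are arbitrary but fixed in advance. Thus $\mathbf x^\star$ is not random, as the analysis in [1] also requires.

### B. Differential Privacy

The *transcript* consists of all messages sent in rounds $1,\dots,T$. Two laws are *$\varepsilon$-close* if their probabilities of any event differ by a factor of at most $e^\varepsilon$. An algorithm is $\varepsilon$-differentially private if changing one cost $f_i^t$ gives $\varepsilon$-close laws of the transcript.

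The law ${\rm Lap}(\sigma)$ on $\mathbb R^d$ has density proportional to $e^{-\|\boldsymbol\eta\|_1/\sigma}$, mean zero, and second moment $2d\sigma^2$. Translation by $\mathbf v$ changes this density by a factor of at most $e^{\|\mathbf v\|_1/\sigma}$.

## IV. Problem Formulation and Algorithm Description

Agent $i$ observes $\mathbf g_i(t)=\nabla f_i^t(\mathbf x_i(t))+\boldsymbol\xi_i(t)$ and draws $\boldsymbol\eta_i(t)\sim{\rm Lap}(\sigma(t))$. The first algorithm is that of [1].

**Algorithm 1 (Weight Balancing).** Starting from positive weights $w_i(1)$, agent $i$ broadcasts $w_i(t)$ and $\mathbf y_i(t)=\mathbf x_i(t)+\boldsymbol\eta_i(t)$, and sets
$$\mathbf x_i(t+1)=\big(1-w_i(t)d_i(t)\big)\mathbf y_i(t)+\sum_{k\in\mathcal N_i^{\rm in}(t)}w_k(t)\mathbf y_k(t)-\alpha(t)\mathbf g_i(t), \tag{4}$$
$$w_i(t+1)=\frac{w_i(t)}2+\frac1{2d_i(t)}\sum_{k\in\mathcal N_i^{\rm in}(t)}w_k(t). \tag{5}$$
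We write (4) as $x(t+1)=W(t)y(t)-\alpha(t)g(t)$. Each column of $W(t)$ sums to one.

The second algorithm is a noisy form of the subgradient-push method of Nedić and Olshevsky [14]. Online and private push-sum methods appear in [15] and [16].

**Algorithm 2 (Push-Sum).** Starting from $m_i(1)=1$, agent $i$ broadcasts $\mathbf x_i(t)$ and $w_i(t)=m_i(t)/(1+d_i(t))$, and sets
$$m_i(t+1)=\sum_{k\in\mathcal N_i(t)}w_k(t), \tag{6}$$
$$m_i(t+1)\,\mathbf x_i(t+1)=\sum_{k\in\mathcal N_i(t)}w_k(t)\mathbf x_k(t)-\alpha(t)\mathbf g_i(t)+\boldsymbol\eta_i(t). \tag{7}$$

*Assumption 1:* Each $f_i^t$ is $\mu_i$-convex, with $\mu_i\ge0$. The largest value $\ell_i(t)$ of $\|\nabla f_i^t\|$ at the points $\mathbf x_1(t),\dots,\mathbf x_n(t),\mathbf x^\star$ satisfies $\mathbb E\,\ell_i(t)^2\le L_i^2$.

This is weaker than the hypothesis in [1] that $\|\nabla f_i^t\|\le L_i$ on all of $\mathbb R^d$. By the observation after (1), no strongly convex function satisfies that hypothesis. Example 1 shows that ours can be met.

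*Assumption 2:* All $\boldsymbol\xi_i(t)$ and $\boldsymbol\eta_i(t)$ are independent, with laws that do not depend on the costs. Also $\mathbb E\boldsymbol\xi_i(t)=0$, $\mathbb E\|\boldsymbol\xi_i(t)\|^2\le\nu_i^2$, and $\sigma(t)\le s\,\alpha(t)$ for a constant $s$.

The noise level in [1] corresponds to $s=2\sqrt d\,L_{\max}/\varepsilon$, where $L_{\max}=\max_iL_i$. That paper states a first-moment bound on the errors but uses a second moment in its (48). Example 2 shows that a first moment is not enough.

*Assumption 3:* Every $\mathcal G(t)$ is strongly connected.

*Definition 1:* A vector $\pi$ *balances* $\mathcal G(t)$ if $\pi_id_i(t)=\sum_{k\in\mathcal N_i^{\rm in}(t)}\pi_k$ for all $i$.

*Assumption 4 (Algorithm 1 only):* Some positive vector balances $\mathcal G(t)$ for all sufficiently large $t$, and $\sup_{i,t}w_i(t)d_i(t)<1$.

The second condition keeps the self-weights positive, as the initialization in [4] does. Given the first condition, it holds for all sufficiently small $w(1)$, since (5) is linear and its solutions are bounded (see the proof of Lemma 2).

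## V. Main Results

*Theorem 1 (Privacy):* Let Assumptions 2 and 3 hold, and let all subgradients have norm at most $L_{\max}$. Use the learning rates of Theorem 2 or 3, with $\sigma(t)=3\sqrt d\,L_{\max}\alpha(t)/\varepsilon$. Consider two cost sequences that differ in $k$ costs of one agent.

(a) In Algorithm 1, the two laws of each round's messages are $\varepsilon$-close, conditionally on the earlier messages and the subgradient errors.

(b) In Algorithm 2, the two laws of the whole transcript are $k\varepsilon$-close.

Example 3 shows that (a) does not extend to the whole transcript with the same $\varepsilon$.

For the regret bounds, put $L=\sum_iL_i$, $\mu=\frac12\sum_i\mu_i$, $R=\max_i\|\mathbf x_i(1)-\mathbf x^\star\|$, and
$$H=\sum_i(L_i^2+\nu_i^2)+2nds^2,\qquad Q=\frac{16nL^2}a+\frac{\theta H}2,$$
$$M^2=\sum_i\|\mathbf x_i(1)\|^2+n\|\mathbf x^\star\|^2+\alpha(1)^2H,\qquad \Gamma=\frac{KM^2}{\alpha(1)}.$$
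The constants $a,\theta,K$ depend only on the graphs and the initial weights.

- For Algorithm 1, $\theta=1$, and $a,K$ are constructed in Lemmas 2 and 3. If $w(1)$ balances every graph, then $K=0$ and $a$ is the least nonzero entry of the matrices $W(t)$.
- For Algorithm 2, $a=n^{-n}$, $\theta=n^{n-1}$ and $K=0$.

The next two theorems hold for Algorithm 1 under Assumptions 1–4, and for Algorithm 2 under Assumptions 1–3.

*Theorem 2 (Logarithmic Regret):* Let $\alpha(t)=1/(\tilde\mu(t+1))$ with $0<\tilde\mu\le2\mu/n$, and put $\hat{\mathbf x}_i=\frac2{T(T+1)}\sum_{t\le T}t\,\mathbf x_i(t)$. For every agent $j$,
$$\overline{\mathcal R}_j(T)+\sum_i\mu_i\mathbb E\|\hat{\mathbf x}_i-\mathbf x^\star\|^2\le n\tilde\mu R^2+\frac{2L^2}\mu+\Gamma+\frac Q{\tilde\mu}(1+\log T). \tag{8}$$

*Theorem 3 (Square-Root Regret):* Use the doubling trick [17]: the period $2^k\le t<2^{k+1}$ has $\alpha(t)=2^{-k/2}$ and restarts from the estimates $\mathbf x_i(1)$, while the weights keep running. For every agent $j$,
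$$\overline{\mathcal R}_j(T)\le\frac{\sqrt2}{\sqrt2-1}\Big(\frac{nR^2}2+Q\Big)\sqrt T+\Gamma. \tag{9}$$

With $s$ proportional to $1/\varepsilon$ and the other parameters fixed, both bounds are $O(1/\varepsilon^2)$ as $\varepsilon\to0$.

The proof in [1] rests on its Lemma 2, which asserts that the $W(t)$ are column stochastic and that, for some $C>0$ and $\lambda\in(0,1)$,
$$\big|[W(t)\cdots W(\tau)]_{ik}-1/n\big|\le C\lambda^{t-\tau+1}\qquad(t\ge\tau). \tag{10}$$
This estimate is taken from [4], where the graph is fixed. It fails for general graph sequences.

*Theorem 4 (Need for a Balancing Vector):*

(a) There are strongly connected graphs on three agents and convex $1$-Lipschitz costs for which Algorithm 1 has $\max_j\overline{\mathcal R}_j(T)=\Omega(T)$. This holds for all positive initial weights and all learning rates tending to zero, with or without the restarts of Theorem 3.

(b) Under Assumption 3, (10) implies that some positive vector balances $\mathcal G(t)$ for all sufficiently large $t$.

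Thus Assumption 4 covers every instance in which Lemma 2 of [1] is true, except the boundary case in which the self-weights are not bounded away from zero. A related failure under switching row-stochastic weights is shown in [18].

*Remark (Constants):* The constants in [1] involve $C$ and $\lambda$, and $C$ can always be enlarged. Suppose the agents start at a common point, $w(1)$ balances every graph, and $C/(1-\lambda)\ge6n/a$. Termwise comparison, using $L\le nL_{\max}$, then shows that (8) and (9) imply inequalities (11) and (14) of [1], with $d^2$ replacing $d$ in the $\varepsilon^{-2}$ term. The replacement arises because [1] takes the second moment of a Laplace vector to be $2\sigma^2$. For other initializations we claim the constants above.

## VI. Performance Analysis

### A. Privacy Analysis

*Proof of Theorem 1:* We apply the Laplace mechanism along a fixed transcript, as in [2], [3]. Condition on the errors $\boldsymbol\xi$. The weights do not depend on the costs. Given the earlier messages, only the next message of the affected agent $i$ can have a different law in the two executions. Messages at a start or restart have the same law in both.

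In Algorithm 1, $\mathbf y_i(t)$ is a Laplace vector centered at $\mathbf x_i(t)$. By (4) and $\alpha(t-1)\le\frac32\alpha(t)$, the two centers differ in $1$-norm by at most $2\sqrt d\,L_{\max}\alpha(t-1)\le\varepsilon\sigma(t)$. This proves (a).

In Algorithm 2, the two centers of (7) likewise differ by at most $\varepsilon\sigma(t)$. They coincide unless $f_i^t$ was changed, because the evaluation point $\mathbf x_i(t)$ is itself an earlier message. Multiplying the conditional densities and integrating over $\boldsymbol\xi$ proves (b). ■

### B. Expected Regret Analysis

The following lemma concerns a single round and carries the main argument.

*Lemma 1:* Let $A$ be $a$-connected, with column sums $m_k$, row sums $m_i^+$, and total sum $n$. Fix points $\mathbf x_1,\dots,\mathbf x_n,\mathbf u$. Let $f_i$ be $\mu_i$-convex with $\|\nabla f_i\|\le\ell_i$ at these points, and put $f=\sum_if_i$ and $\ell=\sum_i\ell_i$. Given $\alpha>0$ and square-integrable random vectors $\mathbf h_i$ with means $\nabla f_i(\mathbf x_i)$, define
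$$\mathbf x_i^+=\frac{\sum_kA_{ik}\mathbf x_k-\alpha\mathbf h_i}{m_i^+},\qquad V=\sum_im_i\|\mathbf x_i-\mathbf u\|^2,\qquad V^+=\sum_im_i^+\|\mathbf x_i^+-\mathbf u\|^2.$$
Then, for every $j$,
$$f(\mathbf x_j)-f(\mathbf u)\le\frac{V-\mathbb EV^+}{2\alpha}-\frac\mu nV+\alpha\Big(\frac{16n\ell^2}a+\sum_i\frac{\mathbb E\|\mathbf h_i\|^2}{2m_i^+}\Big). \tag{11}$$

*Proof:* Put $\mathbf z_i=\sum_kA_{ik}\mathbf x_k/m_i^+$ and $D=\sum_{i,k}A_{ik}\|\mathbf x_k-\mathbf z_i\|^2$. Since $\mathbf z_i$ is the weighted mean for row $i$, the variance identity gives $V=\sum_im_i^+\|\mathbf z_i-\mathbf u\|^2+D$. Expanding $V^+$ therefore yields
$$\sum_i\langle\nabla f_i(\mathbf x_i),\mathbf z_i-\mathbf u\rangle=\frac{V-\mathbb EV^+-D}{2\alpha}+\alpha\sum_i\frac{\mathbb E\|\mathbf h_i\|^2}{2m_i^+}. \tag{12}$$

Let $\delta$ be the diameter of the $2n$ points $\mathbf x_k,\mathbf z_i$. Join $\mathbf x_k$ to $\mathbf z_i$ when $A_{ik}\ge a$. The resulting graph is connected, so Cauchy–Schwarz along a simple path gives
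$$\delta^2\le2nD/a. \tag{13}$$

Convexity gives $f_i(\mathbf x_j)\le f_i(\mathbf x_i)+\ell_i\delta$. Applying (1) at $\mathbf x_i$ and using $\|\mathbf x_i-\mathbf z_i\|\le\delta$, we obtain
$$f(\mathbf x_j)-f(\mathbf u)\le\sum_i\langle\nabla f_i(\mathbf x_i),\mathbf z_i-\mathbf u\rangle+2\ell\delta-\mu\min_i\|\mathbf x_i-\mathbf u\|^2. \tag{14}$$
Summing the observation after (1) over the $f_i$ gives
$$\mu\|\mathbf x_k-\mathbf u\|\le\ell\quad\text{for every }k. \tag{15}$$
Hence the numbers $\mu\|\mathbf x_k-\mathbf u\|^2$ differ by at most $2\ell\delta$. Their mean with weights $m_k/n$ is $\mu V/n$, so their minimum is at least $\mu V/n-2\ell\delta$.

Substitute this bound, (12) and (13) into (14). The terms containing $\delta$ are
$$4\ell\delta-\frac{a\delta^2}{4n\alpha}\le\frac{16n\ell^2\alpha}a,$$
and (11) follows. ■

If $w(1)$ balances every graph, the weights are constant and Lemma 1 applies to Algorithm 1 with $A=W(t)$. The next lemma is needed only for other initial weights.

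*Lemma 2:* Under Assumptions 3 and 4, there are $a>0$ and doubly stochastic $a$-connected matrices $A(t)$ such that $\kappa(t)=\|W(t)-A(t)\|$ decays geometrically.

*Proof:* Let $\pi>0$ balance $\mathcal G(t)$ for $t\ge t_0$, and let $p(t)$ and $q(t)$ be the minimum and maximum of $w_i(t)/\pi_i$. From round $t_0$ on, (5) is a nonnegative linear map fixing $\pi$. Thus $p$ is nondecreasing and $q$ is nonincreasing. Applying (2) to $v(\tau)=w(\tau)-p(t)\pi$ with $c=1/(2n)$ gives
$$p(t+n-1)-p(t)\ge(2n)^{1-n}\,\frac{\min_i\pi_i}{\max_i\pi_i}\,\big(q(t)-p(t)\big).$$
So $q-p$ decays geometrically, and $w(t)$ converges geometrically to a positive multiple $w^*$ of $\pi$.

Enlarge $t_0$ so that $w_i^*d_i(t)<1$ for all $i$ and $t\ge t_0$. For these $t$, let $A(t)$ be $W(t)$ with $w^*$ in place of $w(t)$. Its rows sum to one because $w^*$ is balancing. For earlier $t$, put $A(t)=A(t_0)$. Only finitely many matrices occur, and we let $a$ be their least nonzero entry. ■

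Set $m_i(t)=1$ for Algorithm 1, and for both algorithms let $V(t)=\mathbb E\sum_im_i(t)\|\mathbf x_i(t)-\mathbf x^\star\|^2$. This is finite by induction from Assumptions 1 and 2. In statements about round $t$, the values $x(t+1)$ and $V(t+1)$ are taken before any restart.

*Lemma 3:* In the setting of Theorem 2 or 3, there are $\gamma(t)\ge0$ with $\sum_t\gamma(t)\le\Gamma$ such that
$$\mathbb E\big[f^t(\mathbf x_j(t))-f^t(\mathbf x^\star)\big]\le\frac{V(t)-V(t+1)}{2\alpha(t)}-\frac\mu nV(t)+Q\alpha(t)+\gamma(t). \tag{16}$$

*Proof:* We condition on the earlier rounds, apply Lemma 1 with $\mathbf u=\mathbf x^\star$, and take expectations. Minkowski's inequality gives $\mathbb E\ell^2\le L^2$. In both cases below, $\|h\|_{\rm rms}^2\le H$ by independence.

For Algorithm 2, take $A_{ik}=w_k(t)$ for $k\in\mathcal N_i(t)$ and zero otherwise, and $h=g-\eta/\alpha$. The column and row sums are $m_k(t)$ and $m_i(t+1)$, so the masses always sum to $n$. We have $m_i(t)\ge n^{1-n}$, by (2) with $c=1/n$ when $t\ge n$, and by $m_i(\tau+1)\ge m_i(\tau)/n$ when $t<n$. Thus $A$ is $n^{-n}$-connected, and (16) holds with $\gamma=0$.

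For Algorithm 1, take $A=A(t)$ and $h=g-A\eta/\alpha$. Then $x(t+1)=x^++(W(t)-A(t))y(t)$, and it remains to bound the effect of the second term. Let $P=\prod_t(1+\kappa(t))<\infty$. Each of $x(1)$, $\eta(t)$ and $\alpha(t)g(t)$ has rms norm at most $M$, and $\|W(t)\|\le1+\kappa(t)$. By induction, $y(t)$ and $x(t+1)$ have rms norm at most $3tPM$. The inequality $\|v\|^2-\|v-e\|^2\le2\langle e,v\rangle$ now gives
$$V(t+1)-\mathbb EV^+\le2\kappa(t)\cdot3tPM\cdot4tPM.$$
Both schedules satisfy $1/\alpha(t)\le t/\alpha(1)$. We may therefore take $\gamma(t)=12P^2t^3\kappa(t)M^2/\alpha(1)$ and $K=12P^2\sum_tt^3\kappa(t)<\infty$. ■

*Proof of Theorem 2:* Sum (16) over $t\le T$. For $2\le t\le T$, the coefficient of $V(t)$ is $\tilde\mu/2-\mu/n\le0$. Since $V(1)\le nR^2$,
$$\overline{\mathcal R}_j(T)\le n\tilde\mu R^2+\frac Q{\tilde\mu}(1+\log T)+\Gamma.$$
By (15), $\mathbb E\|\mathbf x_i(t)-\mathbf x^\star\|^2\le L^2/\mu^2$. Convexity gives the same bound for $\hat{\mathbf x}_i$, so the second term on the left of (8) is at most $2L^2/\mu$. ■

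*Proof of Theorem 3:* Each period starts with $V\le nR^2$ and has a constant learning rate, so (16) telescopes within it. Apart from the terms $\gamma(t)$, period $k$ contributes at most $(nR^2/2+Q)2^{k/2}$. Summing over $2^k\le T$ gives (9). ■

### C. Analysis of the Hypotheses

The regret proofs are complete. This subsection explains why the statements in [1] had to change.

*Proof of Theorem 4:* Let $b(t)=W(t)\mathbf 1-\mathbf 1$. By (5),
$$b_i(t)=\sum_{k\in\mathcal N_i^{\rm in}(t)}w_k(t)-d_i(t)w_i(t)=2d_i(t)\big(w_i(t+1)-w_i(t)\big). \tag{17}$$

(a) Take $d=1$ and $f_i^t(x)=|x-1|$. In odd rounds use the edges $1\to2$, $1\to3$, $2\to3$, $3\to1$. In even rounds exchange the labels $2$ and $3$. The out-degrees are always $(2,1,1)$, so (5) conserves $S=2w_1+w_2+w_3>0$. An odd round sends $w$ to
$$\Big(\frac{w_1}2+\frac{w_3}4,\ \frac{w_1+w_2}2,\ \frac{w_1+w_2+w_3}2\Big).$$
In the following even round $t$, (17) gives $b_2(t)=w_1/2+3w_3/4$ and $b_3(t)=-w_2/2-w_3/4$. Hence $\|b(t)\|_1\ge S/4$.

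No restart follows an even round, and taking expectations in (4) gives
$$b(t)=\mathbb E[x(t+1)-\mathbf 1]-W(t)\,\mathbb E[x(t)-\mathbf 1]+\alpha(t)\,\mathbb Eg(t).$$
The columns of $W(t)$ have $1$-norm at most $1+2S$. With $r(t)=\mathbb E\|x(t)-\mathbf 1\|_1$, it follows that
$$S/4\le r(t+1)+(1+2S)\,r(t)+3\alpha(t)\qquad(t\text{ even}).$$
Since $\alpha(t)\to0$, we get $\sum_j\overline{\mathcal R}_j(T)=3\sum_{t\le T}r(t)=\Omega(T)$.

(b) By (10), the matrices $W(t)$ are bounded and $v(t)=W(t-1)\cdots W(1)\mathbf 1=\mathbf 1+O(\lambda^t)$. Therefore
$$b(t)=W(t)(\mathbf 1-v(t))+v(t+1)-\mathbf 1=O(\lambda^t).$$
By (17), $w(t)$ converges to a vector $w^*\ge0$ that balances every graph occurring infinitely often. There are finitely many graphs, so it balances $\mathcal G(t)$ for all large $t$.

If some $w_i^*$ were zero, balance and strong connectivity would force $w^*=0$. Then $W(t)\to I$, which contradicts (10) for products of a large fixed length. ■

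*Example 1 (Strongly Convex Costs):* Run Algorithm 1 under Assumption 4 with weights that balance every graph. Let $f_i^t(\mathbf x)=\frac12\|\mathbf x-\mathbf c_i^t\|^2$ with bounded centers. Once $\alpha(t)\le a$, the matrix $W(t)-\alpha(t)I$ is nonnegative with all row and column sums equal to $1-\alpha(t)$. Hence
$$\|x(t+1)\|_{\rm rms}\le(1-\alpha(t))\|x(t)\|_{\rm rms}+O(\alpha(t)),$$
and Assumption 1 holds with constants independent of $T$.

Now let all centers be zero and take $\tilde\mu=\mu=n/2$, as [1] permits. Round $t$ multiplies the expected average of the estimates by $1-2/(n(t+1))$. If this average starts away from zero, its norm is of order $t^{-2/n}$. For $n\ge5$, some agent then has regret $\Omega(T^{1-4/n})$. The range $\tilde\mu\le\mu$ in [1] therefore cannot be kept.

The last two examples use Algorithm 1 with $d=1$ and two mutually connected agents of weight $\frac12$, both starting at zero.

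*Example 2 (First Moments):* Let $f_i^t(x)=|x|$, and let the errors be symmetric with $\mathbb P(|\xi|>r)=r^{-3/2}$ for $r\ge1$. Consider a round in the second half of a doubling period of length $N$. The average estimate equals $N^{-1/2}(Z+B)$, where $|B|\le N$ and $Z$ is a sum of independent symmetric variables. At least $N$ of these are distributed as $\xi/2$.

For independent symmetric variables, Lévy's inequality states that $\mathbb P(\max_k|X_k|>r)\le2\,\mathbb P(|\sum_kX_k|>r)$. It gives $\mathbb P(|Z|>2N)=\Omega(N^{-1/2})$. The average estimate thus has expected absolute value $\Omega(1)$, and the regret is linear.

*Example 3 (Privacy of the Transcript):* Use exact subgradients and no restarts. Let $f_2^t=0$, let $f_1^t(x)=|x|$ for $t\ge2$, and compare $f_1^1(x)=x$ with $f_1^1(x)=-x$. Along any transcript with $y_2(t)=-y_1(t)$, the two executions have opposite values of $x_1(t)$, of absolute value $\alpha(t-1)$, for every $t\ge2$.

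Choose $y_1(t)$ equal to $x_1(t)$ of the first execution. Both densities are continuous at this transcript, and their log ratio is
$$\sum_{t=2}^T\frac{2\alpha(t-1)}{\sigma(t)}\ge\frac{2(T-1)}s$$
for nonincreasing learning rates. A single changed cost can therefore cause a privacy loss linear in $T$.

## VII. Conclusion

The logarithmic and square-root regret bounds both follow from the one-round inequality (11), in which the variance removed by averaging pays for the disagreement between agents. For the weight-balancing algorithm of [1], the bounds hold when the graphs eventually share a balancing vector and the initial weights are small, and they can fail without such a vector. With push-sum weights, the same proof covers every strongly connected graph sequence, and under bounded subgradients the whole transcript is differentially private.
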